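\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\M}{\mathcal{M}}
\newcommand{\hM}{\widehat{\mathcal{M}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{Minimax covariate screening for the extreme value index\\ under covariate-dependent location and scale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A covariate may change the shape of a tail, or only its location and scale. This paper determines how strong an effect on the extreme value index must be for the two kinds of covariates to be told apart in high dimensions. The answer depends on the sign of the index. Consider $n$ observations, $p$ covariates and second-order parameter $-\rho$. For heavy tails, the minimax signal strength is $(\log p/n)^{\rho/(2\rho+1)}$, even if the location and scale are arbitrary bounded functions of all covariates and the covariates are arbitrarily dependent. For short tails under the same assumptions, sure screening is impossible even at a fixed signal strength. If the endpoint of a short tail follows a sparse regression model with $s$ coefficients, screening becomes possible, and the minimax signal strength gains the term $(s\log p/n)^{\kappa}$, up to powers of $\log n$. We find the exact exponent $\kappa$, which has a transition at index $-1/2$. Above these levels, a procedure based on fractional partial moments or weighted exceedance counts recovers the active set exactly. Below them, no procedure can retain it even by keeping $\sqrt p$ covariates.
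\end{abstract}

\section{Introduction}

Assessments of flood, heat and financial risk require extrapolation beyond the observed data. In extreme value theory, this extrapolation is governed by the extreme value index (EVI) $\gamma$; see de Haan and Ferreira~\cite{dehaan}. The tail decays polynomially when $\gamma>0$ and stops at a finite endpoint when $\gamma<0$. Classical estimators are due to Hill~\cite{hill} and Pickands~\cite{pickands}. Hall and Welsh~\cite{hallwelsh} showed that the best rate is $n^{-\rho/(2\rho+1)}$ when the second-order parameter is $-\rho$, and Drees~\cite{drees} refined their bound. Estimation of the endpoint, which changes character at $\gamma=-1/2$, was studied by Hall~\cite{hall} and Smith~\cite{smith}.

When covariates are available, each of the location, scale and shape of the tail may depend on them (Davison and Smith~\cite{davison}). Wang and Tsai~\cite{wang} and Daouia et al.~\cite{daouia} estimated a covariate-dependent EVI, whereas Einmahl et al.~\cite{einmahl} let the scale vary under a common EVI. For heavy tails, Gardes and Podgorny~\cite{gardes} studied dimension reduction for the EVI, Yang~\cite{yang} tested its constancy, and Peng et al.~\cite{peng} tested parametric specifications. Recent work also treats many covariates. Sasaki et al.~\cite{sasaki} estimated a sparse log-linear positive index when the tail is exactly Pareto above a threshold. Chen and Zhou~\cite{chen} estimated a sparse scale model when the EVI and the endpoint do not depend on the covariates.

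The closest work is that of Yoshida and Umezu~\cite{yu}, who brought the sure independence screening of Fan and Lv~\cite{fan} to an EVI of either sign. They ranked covariates by a large-bandwidth Pickands statistic and proved sure screening under a lower bound on its population value. Their paper ends with two open problems. One is to handle strongly dependent covariates. The other is to screen for the EVI when the location and scale also depend on the covariates.

In this paper, we give a minimax answer to both problems for an EVI that is bounded away from zero and depends on a bounded number of covariates. Put
\begin{equation}\label{eta}
\eta_n=\left(\frac{\log p}{n}\right)^{\rho/(2\rho+1)},\qquad
\kappa=\rho\max\left\{1,\frac{1+\rho\alpha_-}{1+2\rho}\right\},
\end{equation}
where $1/\alpha_-$ is the largest admissible value of $|\gamma|$. The smallest effect on the EVI that can be screened has the following order.
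\begin{center}
\begin{tabular}{lll}
\hline
Tail & Location or endpoint & Minimax signal strength\\
\hline
heavy & arbitrary and bounded & $\eta_n$\\
short & arbitrary and bounded & does not tend to zero\\
short & known up to an error $r\to0$ & $\eta_n+r^{\rho\alpha_-}$\\
short & sparse, with $s$ coefficients & $\eta_n+(s\log p/n)^{\kappa}$\\
\hline
\end{tabular}
\end{center}
In every row, the scale is an arbitrary function of all covariates, bounded away from zero and infinity. The term $(s\log p/n)^\kappa$ is sharp up to powers of $\log n$, and all other terms are sharp up to constants. Limits of variable selection are well studied for mean regression; see Comminges and Dalalyan~\cite{comminges}. We know of no earlier minimax result for EVI screening with a high-dimensional location.

The short-tailed case is the difficult one. The index is read from observations close to the endpoint, and an estimated endpoint is wrong by a different amount at every observation. Counting parameters suggests the rate $(s\log p/n)^{\rho/(2\rho+1)}$, but the true price is much smaller. For example, let $\rho=1$, as for generalized extreme value distributions, and let $p$ be polynomial in $n$. The optimal number of tail observations is then about $n^{2/3}$. If $\alpha_-=4$, the endpoint may have about $n^{4/5}$ unknown coefficients without any loss in the rate, and the exponent $4/5$ cannot be improved.

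Two ideas give this result. For the upper bound, we use a moment equation for the index that remains exactly unbiased under any endpoint error smaller than the threshold. It is a finite-difference form of classical fractional calculus (Samko et al.~\cite{samko}). We combine it with estimation by pairwise tests, in the manner of Le Cam and Birg\'e; see \cite{birge,baraud,gjn}. For the lower bound, we show that posterior uncertainty about the endpoint acts on each observation like a smooth measurement error. This argument uses Lindeberg's replacement method, the two-copy calculation of Diaconis and Freedman~\cite{diaconis}, and the high-frequency perturbations familiar from deconvolution (Fan~\cite{fan91}).

Section 2 describes the model and the procedure. Section 3 states the upper and lower bounds. Section 4 discusses their scope, and the Appendix contains all proofs.

\section{Screening of the extreme value index function under location and scale effects}

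\subsection{Conditional tail model}

Let $(Y_i,X_i)$, $i=1,\ldots,n$, be independent copies of $(Y,X)$, where $X=(X^{(1)},\ldots,X^{(p)})\in[0,1]^p$ has law $P_X$. Write $S(y\mid x)=P(Y\ge y\mid X=x)$, and let $\|\cdot\|$ be the norm of $L^2(P_X)$. We fix $\rho>0$, $0<\alpha_-<\alpha_+$ and a large constant $L$. For a function $\alpha$ with values in $[\alpha_-,\alpha_+]$, the heavy-tailed model is
\begin{equation}\label{heavy}
\left|S(\mu(x)+1/v\mid x)-\sigma(x)v^{\alpha(x)}\right|\le Lv^{(1+\rho)\alpha(x)},\qquad 0<v\le 1/L,
\end{equation}
and the short-tailed model is
\begin{equation}\label{short}
\left|S(\mu(x)-v\mid x)-\sigma(x)v^{\alpha(x)}\right|\le Lv^{(1+\rho)\alpha(x)},\qquad 0\le v\le 1/L.
\end{equation}
The EVI is $\gamma=1/\alpha$ in (\ref{heavy}) and $\gamma=-1/\alpha$ in (\ref{short}). We call $\mu$ the location and $\sigma$ the scale. In (\ref{short}), $\mu$ is the endpoint. Nothing is assumed about the rest of the distribution.

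Generalized Pareto and generalized extreme value distributions with parameters $(\mu_0,\sigma_0,\gamma)$, $\gamma\neq0$, have this form with $\rho=1$, $\mu=\mu_0-\sigma_0/\gamma$ and $\sigma=|\gamma/\sigma_0|^{-1/\gamma}$.

For a function $a$ on $[0,1]^p$, let $\M(a)$ be the set of coordinates on which it depends. The target is the active set $\M=\M(\alpha)$. A covariate that enters only $\mu$ or $\sigma$ is inactive.

\subsection{Screening procedure}

Let $m=\lceil(1+\rho)\alpha_+\rceil+1$. We first define a variable $V$ that is small when $Y$ is extreme, and a function $\psi_a$ that compares the true exponent with a trial value $a\in[\alpha_-,\alpha_+]$.

For short tails, let $\hat\mu$ be an endpoint estimator computed from the observations with $i\le n/2$. Put $V=\hat\mu(X)-Y$ and
\[
\psi_a(v)=\sum_{l=0}^{m+1}(-1)^{m+1-l}\binom{m+1}{l}(2+l-v)_+^{m-a}.
\]
To see why this works, consider an exact power tail whose endpoint is misplaced by $e\in[-1,1]$. With $B$ denoting the beta function, its partial moment is
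\[
\int (t-v)_+^{m-a}\,d(v-e)_+^{\alpha}=\alpha B(\alpha,m-a+1)(t-e)^{m+\alpha-a},\qquad t\ge2.
\]
If $a=\alpha$, this is a polynomial of degree $m$ in $t$ for every $e$. The function $\psi_a$ takes its $(m+1)$th difference. By the mean value theorem for differences, there is $t_*\in[1,m+4]$ such that
\begin{equation}\label{identity}
\int\psi_a(v)\,d(v-e)_+^{\alpha}=\alpha B(\alpha,m-a+1)\,t_*^{\alpha-a-1}\prod_{l=0}^{m}(\alpha-a+l).
\end{equation}
Thus, for $\alpha-a>-1$, the integral has exactly the sign of $\alpha-a$, whatever the endpoint error.

For heavy tails, no location estimator is needed. Put $V=1/Y$ if $Y>0$ and $V=\infty$ otherwise. We use Richardson extrapolation over dyadic thresholds:
\[
\psi_a(v)=\sum_{i=0}^{m+1}Q_i2^{-ia}I(v\le 2^i),\qquad
Q(z)=\sum_{i=0}^{m+1}Q_iz^i=(z-1)\prod_{l=1}^m(2^l-z).
\]

Next, take an intermediate sequence $k$, put $\tau=k/n$, and fix a constant $K$. For numbers $a,b\in[\alpha_-,\alpha_+]$, let $D=|a-b|$, $u=\tau^{1/(a\vee b)}$ and
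\[
\bar a=\begin{cases}a\vee b-(D\wedge1)/2&\text{for heavy tails},\\ a\wedge b+(D\wedge1)/2&\text{for short tails},\end{cases}
\qquad
\xi(a,b,v)=(b-a)I(D\ge K\tau^\rho)\,\psi_{\bar a}(v/u).
\]
Let $\N$ be a finite set of candidate functions for $\alpha$, specified in Section 3. For $a,b\in\N$, the utility of $b$ against $a$ is
\[
T(a,b)=\sum_{i>n/2}\xi(a(X_i),b(X_i),V_i)=-T(b,a).
\]
A candidate $a$ \emph{survives} if $\max_{b\in\N}T(a,b)\le K\log p$. Let $\hat\alpha$ be a survivor that depends on the fewest covariates, and define
\[
\hM=\M(\hat\alpha).
\]
If no candidate survives, set $\hM=\emptyset$.

\subsection{Role and choice of tuning parameters}

The second-order bias is of order $\tau^\rho$, and the stochastic error is of order $(\log p/k)^{1/2}$. They balance at $\tau^\rho=\eta_n$. The constant $K$ discards differences between candidates that the bias could explain. The threshold $u$ varies with $x$, so that all covariate values have an exceedance probability of order at least $\tau$.

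For short tails, $u$ must also exceed the endpoint error. By (\ref{identity}), the error need not be negligible relative to $u$. We therefore take the smallest $\tau$ for which $\tau^\rho\ge\eta_n$ and $|\hat\mu-\mu|^{\alpha}\le\tau/2$ can be guaranteed.

\subsection{Toy example}

Let $X$ be uniform and $Y=X^{(1)}-W$, where $W$ is independent of $X$ and $P(W\le v)=v^\alpha$ on $[0,1]$. No covariate is active. However, $P(Y\ge1-v)=v^{\alpha+1}/(\alpha+1)$ for $v\in[0,1]$, so conditioning on $X^{(1)}$ changes the EVI from $-1/(\alpha+1)$ to $-1/\alpha$. Unmodelled variation of an endpoint thus imitates a change of shape. In contrast, adding a bounded term to a heavy-tailed variable leaves its EVI unchanged.

\section{Asymptotic properties}

Throughout, $p\to\infty$, $\log p=o(n)$ and $\ell=\log n$. The integers $d,q\ge1$ are fixed, and $L\geq 2$ is sufficiently large in terms of $d$, $q$ and $\alpha_\pm$. Constants depend only on $d,q,\rho,\alpha_\pm$ and $L$. We use the following conditions.

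\begin{enumerate}
\item[(C1)] The functions $\mu$ and $\sigma$ are measurable, and $1/L\le\sigma\le L$. In the heavy-tailed case, $|\mu|\le L$ and (\ref{heavy}) holds for all $x$. In the short-tailed case, (\ref{short}) holds for all $x$.
\item[(C2)] $\alpha\in\A$, where $\A=\A_n$ is a known class of functions $a:[0,1]^p\to[\alpha_-,\alpha_+]$ that are $L$-Lipschitz for the maximum norm and satisfy $|\M(a)|\le d$. The class can be covered by $p^L$ balls of radius $\eta_n$ in the supremum norm. It contains $\alpha_-+\theta x^{(j)}$ for all $j$ and all $0\le\theta\le1/L$.
\item[(C3)] $\|1/\alpha-1/a\|\ge\delta$ for every $a\in\A$ with $\M\not\subseteq\M(a)$.
\end{enumerate}

Condition (C1) imposes neither smoothness nor sparsity on $\mu$ and $\sigma$. The covering condition in (C2) holds for smooth compact parametric families in $d$ unknown covariates, with any interactions, if $p$ is at least a fixed power of $n$. It holds for all Lipschitz functions of $d$ covariates if $\log p/n^{d\rho/(d\rho+2\rho+1)}\to\infty$. The last sentence of (C2) is needed only for the lower bounds. Condition (C3) defines the signal strength $\delta=\delta_n$: omitting an active covariate causes an error of at least $\delta$ in $\gamma$. No marginal effect is required.

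We now specify $\N$. For each covering ball and each set $J$ with $|J|\le d$, choose one $a\in\A$ in that ball with $\M(a)=J$, if there is one. Then $|\N|\le p^{L+2d}$, and every $\alpha\in\A$ has an approximation $\alpha^\circ\in\N$ with
\begin{equation}\label{net}
\M(\alpha^\circ)=\M(\alpha),\qquad \|\alpha^\circ-\alpha\|_\infty\le2\eta_n.
\end{equation}

\begin{theorem}\label{T1}
Assume {\rm(C1)} and {\rm(C2)}, $\tau\to0$ and $\tau^\rho\ge\eta_n$. In the short-tailed case, assume also that, with probability tending to one,
\begin{equation}\label{pilot}
P_X\left\{x:|\hat\mu(x)-\mu(x)|^{\alpha(x)}>\tau/2\right\}\le n^{-2}.
\end{equation}
There are constants $K$ and $C$ such that $\|1/\hat\alpha-1/\alpha\|<C\tau^\rho$ with probability tending to one. If {\rm(C3)} holds with $\delta\ge C\tau^\rho$, then $P(\hM=\M)\to1$. The convergence is uniform over every class on which the probability of (\ref{pilot}) tends to one uniformly, and over all heavy-tailed models satisfying the conditions.
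\end{theorem}

Theorem \ref{T1} holds for every $P_X$. In particular, inactive covariates are removed even when they are correlated with active ones.

To describe optimality, consider a sequence of classes $\mathcal P$ of distributions of $(Y,X)$. We say that \emph{exact selection is possible} if some estimator satisfies $\inf_{P\in\mathcal P}P(\hM=\M)\to1$. We say that \emph{sure screening is impossible} if every estimator satisfies
\[
\inf_{P\in\mathcal P}P\left(\M\subseteq\hM,\ |\hM|\le\sqrt p\right)\to0.
\]

\begin{theorem}\label{T2}
Consider all heavy-tailed distributions satisfying {\rm(C1)--(C3)}. There are constants $c,C>0$ such that exact selection is possible if $\delta\ge C\eta_n$, and sure screening is impossible if $\delta\le c\eta_n$.
\end{theorem}

The lower bound already holds for $\mu=0$ and independent covariates. Hence an unknown location and a dependent design do not affect the rate for heavy tails. Short tails behave differently.

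\begin{theorem}\label{T3}
Let $0<r=r_n\le L$, and consider all short-tailed distributions satisfying {\rm(C1)--(C3)} and $|\mu|\le r$. There are constants $c,C>0$ such that sure screening is impossible if $\delta\le c(\eta_n+r^{\rho\alpha_-})$. If $r\to0$, exact selection is possible for $\delta\ge C(\eta_n+r^{\rho\alpha_-})$.
\end{theorem}

For $r=L$, the assumptions on $\mu$ and $\sigma$ are those of Theorem \ref{T2}, yet an effect of fixed size cannot be screened. Some structure in the endpoint is therefore necessary. We consider a sparse regression model.

\begin{enumerate}
\item[(C4)] The endpoint $\mu$ is a polynomial of degree at most $q$, with at most $s$ nonconstant monomials and coefficients in $[-n,n]$. Here $1\le s=s_n\le p$.
\item[(C5)] For all polynomials $g$ of degree at most $q$ and all $t\ge1$,
\[
P(|g(X)|<t^{-L}\|g\|)\le L/t,\qquad P(|g(X)|>t^{L}\|g\|)\le L\exp(-t).
\]
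Moreover, $P(\max_{j\in J}|X^{(j)}-x^{(j)}|\le t)\ge t^L/L$ for $|J|\le d$, $x\in[0,1]^p$ and $0<t\le1$.
\end{enumerate}

The case $q=1$ of (C4) is the sparse linear model. The case $q=2$ includes generalized extreme value regression with sparse linear $\mu_0$, $\sigma_0$ and $1/\gamma$.

For log-concave $P_X$ and nonzero $g$, Carbery and Wright~\cite{carbery} proved the dimension-free bounds $P(|g(X)|\le\epsilon\|g\|)\le Cq\epsilon^{1/q}$ and $(E|g(X)|^t)^{1/t}\le(Ct)^q\|g\|$ for $t\ge2$. Thus (C5) holds, for large $L$, whenever $P_X$ is log-concave and its $d$-dimensional marginal densities are bounded below. This includes the uniform distribution on $[0,1]^p$, which is used in all our lower bounds.

The following is our main result. Recall $\kappa$ from (\ref{eta}).

\begin{theorem}\label{T4}
Let $\alpha_->1/2$, and consider all short-tailed distributions satisfying {\rm(C1)--(C5)}. Put
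\[
\zeta_n=\min\left\{1,\frac{s\log p}{n}\right\}^{\kappa}.
\]
There are constants $c,C,A>0$ such that the following hold.
\begin{enumerate}
\item[{\rm(i)}] If $\ell^A\zeta_n\to0$ and $\delta\ge C(\eta_n+\ell^{A}\zeta_n)$, exact selection is possible.
\item[{\rm(ii)}] If $\delta\le c(\eta_n+\ell^{-A}\zeta_n)$, sure screening is impossible.
\end{enumerate}
\end{theorem}

The restriction $\alpha_->1/2$, that is, $\gamma>-2$, is used only in (ii). Suppose that $p$ is polynomial in $n$. Up to logarithmic factors, Theorem \ref{T4} says that the unknown endpoint leaves the rate unchanged exactly when
\[
s\le n^{\rho\bar\alpha/(1+\rho\bar\alpha)},\qquad \bar\alpha=\max(\alpha_-,2).
\]
For $\alpha_-\le2$, this bound is the optimal number $n^{2\rho/(2\rho+1)}$ of tail observations. For $\alpha_->2$, it is polynomially larger, because the endpoint is then best learned from less extreme observations than the index. When $s\log p\ge n$, no polynomial rate is possible.

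\section{Discussion}

We determined the signal strength at which effects on the EVI can be separated from location and scale effects. The scale never needs to be modelled, and for heavy tails neither does the location. For short tails, a model for the endpoint is indispensable, and Theorem \ref{T4} gives the exponent of its cost.

Several questions remain. First, we have not identified the power of $\log n$ in Theorem \ref{T4}. The procedure also uses the sign of $\gamma$, the sparsity $s$ and the constants of the model, so adaptation is open.

Second, the results concern statistical limits, and we have not studied numerical performance. The screening step takes $O(n|\N|^2)$ evaluations. This is polynomial in $p$ for fixed $d$, but much slower than marginal ranking. The endpoint estimator used for Theorem \ref{T4} is an exhaustive search. Any faster estimator that satisfies (\ref{pilot}) may replace it.

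Third, indices that approach or cross zero are not covered. A gamma mixture of exponential distributions is generalized Pareto, so we expect the scale to become costly near $\gamma=0$.

\subsection*{Appendix: Proofs of Theorems}

Below, $c$ and $C$ are positive constants whose values may change, and $n$ is sufficiently large. All bounds are uniform over the class under consideration. We put
\[
\nu(a)=\max\left\{\frac1a,\frac{1/a+\rho}{1+2\rho}\right\}.
\]
The first entry is the maximum exactly when $a\le2$. On $[\alpha_-,\alpha_+]$, $\nu$ is decreasing and Lipschitz, and $a\nu(a)$ is nondecreasing. Also, $\kappa=\rho\alpha_-\nu(\alpha_-)$.

\begin{lemma}\label{Lmom}
Assume {\rm(C1)}. Fix $x$, write $\alpha=\alpha(x)$, and let $a\in[\alpha_-,\alpha_+]$ and $0<u\le c$. For heavy tails, suppose $\alpha-a\le3/4$. For short tails, treat $\hat\mu$ as fixed, and suppose $\alpha-a\ge-3/4$ and $|\hat\mu(x)-\mu(x)|\le u$. Then, given $X=x$, we have $|\psi_a(V/u)|\le C$ almost surely, and
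\[
E\psi_a(V/u)^2\le Cu^\alpha,\qquad
E\psi_a(V/u)=u^\alpha\{\omega\cdot(\alpha-a)+O(u^{\rho\alpha})\}
\]
for some $\omega\in[c,C]$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{Lmom}]
For short tails, let $e=(\hat\mu(x)-\mu(x))/u\in[-1,1]$. Then $V/u\ge e$ almost surely, and
\[
P(V/u\le v)=\sigma(x)u^\alpha(v-e)_+^\alpha+O(u^{(1+\rho)\alpha}),\qquad v\le m+3.
\]
Since $m-a\ge1$, the function $\psi_a$ is bounded and Lipschitz on $[-1,\infty)$. It vanishes on $[m+3,\infty)$. This gives the first two bounds. The last follows from (\ref{identity}) and
\[
E\psi_a(V/u)=-\int_{-1}^{m+3}\psi_a'(v)P(V/u\le v)\,dv.
\]

For heavy tails, apply (\ref{heavy}) at $v/(1-\mu(x)v)$ and expand $(1-\mu(x)v)^{-\alpha}$. Since $m\ge\rho\alpha$, for small $v$ we obtain
\[
P(V\le v)=\sigma(x)\sum_{l=0}^mb_lv^{\alpha+l}+O(v^{(1+\rho)\alpha}),\qquad b_0=1,\quad |b_l|\le C.
\]
The first two bounds follow at once. With $t=\alpha-a$,
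\[
E\psi_a(V/u)=\sigma(x)u^\alpha\sum_{l=0}^mb_lu^lQ(2^{t+l})+O(u^{(1+\rho)\alpha}).
\]
The ratio $Q(2^t)/t$ extends to a positive continuous function on $[-\alpha_+,3/4]$. For $1\le l\le m$, we have $Q(2^l)=0$ and hence $Q(2^{t+l})=O(|t|)$. This proves the claim for small $u$.
\end{proof}

The next two lemmas construct the endpoint estimator. Let $n^{-1/2}\le h\to0$ and $\varepsilon=h^{2\rho/(1+2\rho)}$, and fix a constant $C_0$. For $(a,e)\in[\alpha_-,\alpha_+]\times\mathbb R$, let $\G(a,e)$ be the set of laws whose survival function satisfies, for some $\sigma\in[1/L,L]$,
\begin{equation}\label{G}
|S(e-v)-\sigma v_+^a|\le C_0v_+^a(v_+^{\rho a}+\varepsilon)+n^{-2},\qquad -\infty<v\le1/(2L).
\end{equation}
This set is convex. We call $\vartheta=(a,e)$ and $\vartheta'=(b,e')$ \emph{separated} if $|e-e'|>C_1h^{2\nu(a\wedge b)}$.

\begin{lemma}\label{Ltest}
If the constant $C_1$ is large enough, every separated pair admits a positive step function $\varphi$ such that $E\varphi(Y)\le1-h^2/4$ for all laws in $\G(\vartheta)$, and $E[1/\varphi(Y)]\le1-h^2/4$ for all laws in $\G(\vartheta')$.
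\end{lemma}

\begin{proof}[Proof of Lemma \ref{Ltest}]
Assume $a\le b$. Choose a constant $v_0>0$ so small that (\ref{G}) implies
\[
v^a/(2L)-n^{-2}\le S(e-v)\le2Lv^a+n^{-2},\qquad 0\le v\le2v_0.
\]
Put $e^*=e\vee e'$, $\Delta=|e-e'|\wedge v_0$ and $u=h^{2/\{a(1+2\rho)\}}$. Let $S\in\G(\vartheta)$ and $S'\in\G(\vartheta')$, and suppose that $|\sqrt{S(y)}-\sqrt{S'(y)}|\le h$ at the five points
\begin{equation}\label{five}
e^*-\Delta,\quad e^*-2\Delta,\quad e-u,\quad e-2u,\quad e-4u.
\end{equation}
We show that the pair is not separated.

Let $a_1$ be the exponent attached to the larger endpoint, and $a_2$ the other exponent. At the first point, the survival function with the smaller endpoint is at most $n^{-2}$. Hence $\Delta^{a_1}\le Ch^2$, and in particular $\Delta=|e-e'|$. At the second point, the survival function with the larger endpoint is then at most $Ch^2$, which gives $\Delta^{a_2}\le Ch^2$. Therefore $\Delta\le Ch^{2/a}$, and $z=(e'-e)/u\to0$.

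Now let $y=e-tu$ with $t\in\{1,2,4\}$. We have $u^{\rho b}\le u^{\rho a}=\varepsilon$ and $n^{-2}\le h^2=\varepsilon^2u^a$. It follows in turn that
\[
S(y)=\sigma(tu)^a\{1+O(\varepsilon)\},\quad S'(y)=S(y)\{1+O(\varepsilon)\},\quad S'(y)=\sigma'u^b(t+z)^b\{1+O(\varepsilon)\}.
\]
Thus $b\log(1+z/t)=\lambda+(a-b)\log t+O(\varepsilon)$, with $\lambda$ independent of $t$. Combining the three equations with weights $1,-2,1$ gives $z/4+O(z^2)=O(\varepsilon)$. Hence $\Delta\le Cu\varepsilon=Ch^{2(1/a+\rho)/(1+2\rho)}$. The two bounds on $\Delta$ yield $\Delta\le Ch^{2\nu(a)}$, as claimed.

For a separated pair, partition the line at the points (\ref{five}). Let $\mathcal U$ and $\mathcal U'$ be the closures of the sets of cell probability vectors of $\G(\vartheta)$ and $\G(\vartheta')$. They are compact and convex. By the preceding argument and the triangle inequality, $\sum_i(\sqrt{\pi_i}-\sqrt{\pi_i'})^2\ge h^2$ on $\mathcal U\times\mathcal U'$. The minimax theorem for a continuous convex--concave function with one compact domain (Sion~\cite{sion}) gives
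\[
\inf_{\varphi>0}\max_{\pi,\pi'}\sum_i(\pi_i\varphi_i+\pi_i'/\varphi_i)=\max_{\pi,\pi'}2\sum_i\sqrt{\pi_i\pi_i'}\le2-h^2.
\]
Choose $\varphi$ for which the two separate maxima have sum at most $2-h^2/2$. Multiplying $\varphi$ by a constant makes both equal to their geometric mean, which is at most $1-h^2/4$.
\end{proof}

\begin{lemma}\label{Lpilot}
Assume {\rm(C1)}, {\rm(C2)}, {\rm(C4)} and {\rm(C5)} for short tails. There is a constant $A_2$ with the following property. If $\tau_1=\ell^{A_2}(s\log p/n)^{\kappa/\rho}\to0$, some estimator $\hat\mu$ based on the observations $i\le n/2$ satisfies (\ref{pilot}) for all $\tau\ge\tau_1$, with probability at least $1-1/p$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{Lpilot}]
Put $H=s\log p$ and $h^2=\ell^{A_1}H/n$, where $A_1=L+3+1/\rho$. Taking $A_2\ge A_1\kappa/\rho$ ensures that $h\to0$. In particular, $s\le n$. Also, $\ell\eta_n\le\varepsilon\to0$.

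Let $C_2\geq1$ satisfy $C_2(\alpha_-\wedge1)\ge3$ and $C_2\ge\nu(\alpha_-)$. For a suitable $C_0$,
\begin{equation}\label{incl}
|a-\alpha(x)|\le3\eta_n,\quad |e-\mu(x)|\le n^{-C_2}\quad\Longrightarrow\quad S(\cdot\mid x)\in\G(a,e).
\end{equation}
Indeed, replacing $\mu(x)$ by $e$ changes the powers in (\ref{short}) by $O(n^{-3})$. For $v\le n^{-3/\alpha_-}$, all terms are $O(n^{-3})$. For larger $v$, we have $v^{\alpha(x)-a}=1+O(\ell\eta_n)$.

Consider all pairs $(a,g)$, where $a\in\N$ and $g$ is a polynomial as in (C4) with coefficients in $n^{-C_2-2}\mathbb Z$. The logarithm of their number is at most $CH\ell$. For such a pair, let $\vartheta(x)$ be $(a(x),g(x))$ rounded to a grid of mesh $n^{-C_2}/2$ in $[\alpha_-,\alpha_+]\times\mathbb R$. By (\ref{net}) and (\ref{incl}), one candidate $\vartheta^\circ$ approximates $(\alpha,\mu)$ as in (\ref{incl}) for every $x$.

For each separated pair of grid points, fix $\varphi$ from Lemma \ref{Ltest}, and use $1/\varphi$ for the reversed pair. For all other pairs, put $\varphi=1$. Define the antisymmetric statistic
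\[
W(\vartheta,\vartheta')=\sum_{i\le n/2}\log\varphi_{\vartheta(X_i),\vartheta'(X_i)}(Y_i).
\]
Let $\hat\vartheta$ minimize $\max_{\vartheta'}W(\vartheta,\vartheta')$, and let $\hat\mu$ be its polynomial.

Write $\pi(\vartheta)$ for the probability that $\vartheta^\circ(X)$ and $\vartheta(X)$ are separated. Lemma \ref{Ltest} gives $E\exp W(\vartheta^\circ,\vartheta)\le\exp\{-nh^2\pi(\vartheta)/9\}$. By Markov's inequality and a union bound, with probability at least $1-1/p$,
\[
W(\vartheta^\circ,\vartheta)\le CH\ell-nh^2\pi(\vartheta)/9\quad\text{for all }\vartheta.
\]
On this event, $-W(\vartheta^\circ,\hat\vartheta)=W(\hat\vartheta,\vartheta^\circ)\le\max_\vartheta W(\vartheta^\circ,\vartheta)\le CH\ell$. Hence $\pi(\hat\vartheta)\le C\ell^{1-A_1}$.

Let $\alpha_*=\min_x\alpha(x)$. By (C2) and (C5), the set $\{\alpha\le\alpha_*+L/\ell\}$ has probability at least $\ell^{-L}/L$. On a subset of probability at least $\ell^{-L}/(2L)$, the values $\hat\vartheta(x)$ and $\vartheta^\circ(x)$ are not separated. There, the smaller of their exponents is at most $\alpha_*+C/\ell$. Since $\log(1/h)\le\ell$, we obtain $|\hat\mu-\mu|\le Ch^{2\nu(\alpha_*)}$ on this subset.

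The first inequality of (C5), with $t=4L^2\ell^L$, now gives $\|\hat\mu-\mu\|\le\ell^Ch^{2\nu(\alpha_*)}$. The second, with $t=3\ell$, gives $|\hat\mu-\mu|\le r_*:=\ell^Ch^{2\nu(\alpha_*)}$ outside a set of probability at most $n^{-2}$. For large $A_2$,
\[
r_*^{\alpha_*}\le\ell^Ch^{2\kappa/\rho}\le\tau_1/2.
\]
Thus $r_*<1$, and $r_*^{\alpha(x)}\le\tau_1/2$ for every $x$.
\end{proof}

We turn to the lemmas for the lower bounds. Put $F_0(v)=\min(v_+^{\alpha_-},1)$, and let $f_0$ be its density. The following is the perturbation of Hall and Welsh~\cite{hallwelsh}, corrected to have vanishing moments.

\begin{lemma}\label{Lpert}
There is a constant $C_3$ with the following property. Let $J\ge0$ be an integer, $0<w<1$ and $0\le\theta\le(J+2)^{-C_3}w^{\rho\alpha_-}$. Then there is a function $g_\theta$, supported on $[0,w]$ and measurable in $\theta$, such that $g_0=0$, $|g_\theta|\le f_0$, and
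\[
\int v^ig_\theta(v)\,dv=0\quad(0\le i\le J),\qquad \int g_\theta^2/f_0\le(J+2)^C\theta^2w^{\alpha_-}.
\]
Moreover, for some $\sigma_\theta\in[1/2,2]$, the distribution function $F_\theta$ of $f_0+g_\theta$ satisfies
\[
|F_\theta(v)-\sigma_\theta v^{\alpha_-+\theta}|\le v^{(1+\rho)(\alpha_-+\theta)},\qquad 0\le v\le1.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{Lpert}]
Write $\alpha=\alpha_-$ and $b=(1+\rho)(\alpha+1)$. Both $\theta$ and $\theta\log(1/w)$ are uniformly small when $C_3$ is large. Let $R$ be the unique polynomial of degree at most $J$ such that
\[
\int_0^1t^{\alpha-1+b}R(t)t^i\,dt=\int_0^1t^{\alpha-1}(t^\theta-1)t^i\,dt,\qquad 0\le i\le J.
\]
Since $|t^\theta-1|\le\theta\log(1/t)$, we have $\int_0^1t^{\alpha-1+b}R^2\,dt\le C\theta\|R\|_\infty$. Markov's polynomial inequality $\|R'\|_\infty\le2J^2\|R\|_\infty$ on $[0,1]$ shows that $|R|\ge\|R\|_\infty/2$ on an interval of length $1/\{4(J+1)^2\}$. The integral is therefore at least $(J+2)^{-C}\|R\|_\infty^2$. Hence $\|R\|_\infty\le(J+2)^C\theta\le1/2$. Define
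\[
g_\theta(v)=f_0(v)\{t^\theta-1-t^bR(t)\},\qquad t=v/w\in(0,1].
\]
The moment conditions and the integral bound follow directly. Also, $0\le t^\theta-t^bR(t)\le3/2$, so $|g_\theta|\le f_0$.

Put $\sigma_\theta=w^{-\theta}\alpha/(\alpha+\theta)$. For $v\le w$, the difference $|F_\theta(v)-\sigma_\theta v^{\alpha+\theta}|$ is at most $\|R\|_\infty v^\alpha(v/w)^b$. For $w\le v\le1$, we have $F_\theta(v)=v^\alpha$, so it is at most $C\theta v^\alpha\{1+\log(v/w)\}$. Let $b'=\rho\alpha+(1+\rho)\theta\in[\rho\alpha,b]$. Both bounds are at most $(J+2)^C\theta v^\alpha(v/w)^{b'}$. Since $w^{-b'}\le2w^{-\rho\alpha}$ and $\alpha+b'=(1+\rho)(\alpha+\theta)$, the last claim holds for large $C_3$.
\end{proof}

In all lower bounds, $X$ is uniform on $[0,1]^p$ and $\alpha(x)=\alpha_-+\delta'x^{(j)}$ for some $j$ and some $0<\delta'\le1/L$. Then $\M=\{j\}$. The distance from $1/\alpha$ to any function of the other covariates is at least its standard deviation, so (C3) holds for $\delta\le c\delta'$. For an arbitrary estimator $\hM$, put $E_j=\{j\in\hM,\ |\hM|\le\sqrt p\}$. Every law $\Pi$ of the sample satisfies
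\begin{equation}\label{count}
\sum_{j=1}^p\Pi(E_j)\le\sqrt p.
\end{equation}

\begin{lemma}\label{Lfirst}
For either sign of the EVI, sure screening is impossible if $\delta\le c\eta_n$, even when $\mu=0$ and $X$ is uniform.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{Lfirst}]
Apply Lemma \ref{Lpert} with $J=0$ and $w^{\rho\alpha_-}=\eta_n$. Put $\delta'=\epsilon\eta_n$ for a small constant $\epsilon$. Let $V$ given $X$ have density $f_0$ under $P_0$, and density $f_0+g_{\delta'X^{(j)}}$ under $P_j$. Put $Y=1/V$ or $Y=-V$, according to the sign. Then (C1) holds with $\mu=0$.

Under $P_0$, the likelihood ratio of the sample has second moment at most
\[
\exp(Cn\delta'^2w^{\alpha_-})=p^{C\epsilon^2}\le p^{1/4}.
\]
By (\ref{count}), some $j$ satisfies $P_0(E_j)\le p^{-1/2}$. The Cauchy--Schwarz inequality then gives $P_j(E_j)\le p^{-1/8}$.
\end{proof}

The last lemma provides laws that carry little information about their endpoint.

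\begin{lemma}\label{Lfam}
Let $\alpha_->1/2$, $\nu=\nu(\alpha_-)$, $r\ge n^{-2\nu}$ and $r\ell^2\to0$. Put $\bar r=r\ell$, $J=\lceil\ell^2\rceil$ and $\delta'=(J+2)^{-C_3}r^{\rho\alpha_-}$, and take $g_\theta$ from Lemma \ref{Lpert} with $w=r$. There are densities
\[
f_{e,\theta}(y)=f_{e,0}(y)+g_\theta(e-y),\qquad e\in\mathbb R,\quad 0\le\theta\le\delta',
\]
that satisfy (\ref{short}) with endpoint $e$, exponent $\alpha_-+\theta$ and scale $\sigma_\theta$, and such that
\[
\int(f_{e,\theta}-f_{2\bar r,0})^2/f_{2\bar r,0}\le\ell^Cr^{1/\nu}\qquad\text{for }|e|\le\bar r.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{Lfam}]
Write $\alpha=\alpha_-$ and $u_0=(\bar r\ell)^{1/(1+\rho\alpha)}$. Then $u_0\to0$ and $\bar r/u_0\to0$. Let $\chi$ equal one on $(-\infty,u_0]$, equal zero on $[2u_0,\infty)$, and be linear in between. Define $f_{e,0}$ through its survival function:
\[
S_e(-z)=\begin{cases}F_0(z+e\chi(z)),&|e|\le2\bar r,\\ F_0(z+e),&|e|>2\bar r.\end{cases}
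\]
For $0\le v\le u_0/2$, we have $S_e(e-v)=v^\alpha$, so $f_{e,\theta}$ is a density. For $u_0/2\le v\le1/L$,
\[
|S_e(e-v)-v^\alpha|\le C\bar rv^{\alpha-1}\le Cv^{(1+\rho)\alpha}/\ell\le v^{(1+\rho)(\alpha+\theta)},
\]
because $v^{-\theta}\le r^{-\theta}\le2$. Together with Lemma \ref{Lpert}, this proves (\ref{short}).

Let $|e|\le\bar r$ and $z=-y$. On the part of the support of $f_{e,\theta}$ where $z\le4\bar r$, we have $f_{e,\theta}\le2f_0(z+e)$, while $f_{2\bar r,0}$ is of order $\bar r^{\alpha-1}$. Since $\alpha>1/2$, the region $z\le4\bar r$ contributes at most $C\bar r^\alpha$ to the integral. For $4\bar r<z<2u_0$, both densities equal $f_0(z)\{1+O(\bar r/z)\}$. For $z>2u_0$, they coincide. The integral is thus at most
\[
C\bar r^\alpha+C\bar r^2\int_{4\bar r}^{2u_0}z^{\alpha-3}\,dz\le C\ell\max(\bar r^\alpha,\bar r^2u_0^{\alpha-2}).
\]
For $\alpha\le2$, the first entry is the larger, and $\alpha=1/\nu$. For $\alpha>2$, the second is the larger, and $2+(\alpha-2)/(1+\rho\alpha)=1/\nu$.
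\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
For short tails, condition on a first half-sample for which (\ref{pilot}) holds, and let $\mathcal X_0=\{|\hat\mu-\mu|^\alpha\le\tau/2\}$. For heavy tails, let $\mathcal X_0=[0,1]^p$. With probability at least $1-1/n$, all $X_i$ with $i>n/2$ lie in $\mathcal X_0$. We may therefore multiply each summand of $T$ by $I(X_i\in\mathcal X_0)$.

Fix $b\in\N$ and $x\in\mathcal X_0$. Abbreviate $\alpha(x)$, $\alpha^\circ(x)$ and $b(x)$ by $\alpha$, $a$ and $b$, and suppose that $D=|a-b|\ge K\tau^\rho$, where $K\ge8$. The point $\bar a$ lies between $a$ and $b$, at distance at least $(D\wedge1)/2$ from each. By (\ref{net}),
\[
(b-a)(\alpha-\bar a)\le-cD^2,
\]
and $\alpha-\bar a$ lies in the range required by Lemma \ref{Lmom}. Since $\eta_n\log(1/\tau)\to0$, we also have $u^\alpha\ge\tau/2$. For short tails, this implies $|\hat\mu(x)-\mu(x)|\le u$.

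Next, $u^{\rho\alpha}\le C\tau^{\rho(a\wedge b)/(a\vee b)}$. If $D\le1/\log(1/\tau)$, this is at most $C\tau^\rho\le CD/K$. Otherwise, it is at most $C\tau^{\rho\alpha_-/\alpha_+}\le D/K$. For large $K$, Lemma \ref{Lmom} therefore shows that $\xi=\xi(a,b,V)$ satisfies
\[
E[\xi\mid x]\le-cu^\alpha D^2,\qquad E[\xi^2\mid x]\le Cu^\alpha D^2,\qquad|\xi|\le C,
\]
with constants independent of $K$. Recall that $\exp(z)\le1+z+z^2$ for $|z|\le1$, and that $\xi=0$ if $D<K\tau^\rho$. Hence, for a small constant $t_0>0$,
\[
E[\exp(t_0\xi)\mid x]\le1-c\tau D^2I(D\ge K\tau^\rho),\qquad x\in\mathcal X_0.
\]
Integrating over $x$ and using independence, we obtain
\begin{equation}\label{mgf}
E\exp\{t_0T(\alpha^\circ,b)\}\le\exp\left\{-cn\tau\left(\|b-\alpha^\circ\|^2-K^2\tau^{2\rho}-Cn^{-2}\right)_+\right\}.
\end{equation}

By (\ref{mgf}), $\alpha^\circ$ fails to survive with probability at most $|\N|p^{-t_0K}$. Fix $K$ so that this is at most $1/p$. If $b$ survives, then $T(\alpha^\circ,b)\ge-K\log p$. Since $n\tau^{1+2\rho}\ge\log p$, (\ref{mgf}) and a union bound show that, with probability at least $1-1/p$, every survivor satisfies $\|b-\alpha^\circ\|\le C\tau^\rho$.

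On these events, $\|1/\hat\alpha-1/\alpha\|<C\tau^\rho$ for a larger $C$. Under (C3) with $\delta\ge C\tau^\rho$, this forces $\M\subseteq\hM$. Since $\alpha^\circ$ survives, $|\hM|\le|\M(\alpha^\circ)|=|\M|$. Hence $\hM=\M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Apply Theorem \ref{T1} with $\tau^\rho=\eta_n$, and Lemma \ref{Lfirst}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
For the upper bound, apply Theorem \ref{T1} with $\hat\mu=0$ and $\tau=\max(\eta_n^{1/\rho},2r^{\alpha_-})$. By Lemma \ref{Lfirst}, it remains to prove impossibility for $\delta\le cr^{\rho\alpha_-}$. We may decrease $r$ so that it is below a small constant. Put $\delta'=\epsilon r^{\rho\alpha_-}$ for a small constant $\epsilon$, and $a^*=\alpha_-+2\delta'$. Let $P(V\le v)=v^{a^*}$ on $[0,1]$.

For each $a\in[\alpha_-,\alpha_-+\delta']$, we write the law of $-V$ as a mixture of admissible laws with exponent $a$. Let $\beta=a^*-a$, let $Z$ be an independent ${\rm Beta}(\beta,a)$ variable, and put $U=VZ$. The density of $(U,V)$ is proportional to $t^{\beta-1}(v-t)^{a-1}$ on $0<t<v<1$. Therefore
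\[
P(V-t\le v\mid U=t)=\{v/(1-t)\}^a,\qquad 0\le v\le1-t.
\]
Moreover, $P(Z>z)\le C\delta'\{1+\log(1/z)\}$ for $0<z\le1$. In particular, $P(U\le r/2)\ge3/4$.

Put $U'=U$ if $U\le r$. Otherwise, draw $U'$ independently from the law of $U$ given $U\le r/2$. Given $U'=t\in(r/2,r]$, the variable $V-t$ has the power law above. Given $U'=t\le r/2$, its distribution function is that power law with a weight in $[3/4,1]$, plus a remainder of at most $2P(U>r,\ V\le t+v)$. The remainder vanishes for $v\le r/2$. For $v>r/2$, it is at most
\[
2P(V\le2v)\,P(Z>r/(2v))\le C\delta'v^a\{1+\log(2v/r)\}\le C\delta'r^{-\rho a}v^{(1+\rho)a}\le v^{(1+\rho)a}.
\]
Thus the law of $-V$ given $U'=t$ satisfies (\ref{short}) with endpoint $-t\in[-r,0]$, exponent $a$ and a scale in $[1/2,2]$.

Fix $j$. Divide $[0,1]^p$ into $n^3$ cells of equal volume, and give the cells independent uniform labels. For each $x$, put $a=\alpha_-+\delta'x^{(j)}$, and let $t(x)$ be the quantile of the corresponding $U'$ at the label of the cell containing $x$. Let $Y$ given $X=x$ have the law of $-V$ given $U'=t(x)$. For almost every set of labels, this model belongs to the class and has $\M=\{j\}$.

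With probability at least $1-1/n$, the $X_i$ fall in distinct cells. Given such covariates, and after averaging over the labels, the $Y_i$ are independent copies of $-V$. The averaged law of the sample is therefore within total variation distance $1/n$ of a law that does not depend on $j$. By (\ref{count}), some $j$ and some set of labels give $P(E_j)\le p^{-1/2}+1/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
Part (i) follows from Lemma \ref{Lpilot} and Theorem \ref{T1}, with $\tau=\max(\eta_n^{1/\rho},\tau_1)$ and $A\ge\rho A_2$.

For (ii), Lemma \ref{Lfirst} leaves the case $\delta\le\ell^{-A}\zeta_n$. Replacing $s$ by $\lfloor n/\log p\rfloor$ if necessary, we may assume that $H=s\log p\le n$. If $s<\ell^3$, then $\zeta_n\le\ell^{3\kappa}\eta_n$, and Lemma \ref{Lfirst} suffices for $A>3\kappa$. We therefore assume $s\ge\ell^3$.

\smallskip
\noindent\emph{Step 1: a prior on the endpoint.}
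Put $s'=\lfloor s/\ell\rfloor$ and $N=\lfloor p/(2s')\rfloor\to\infty$. Form $s'$ disjoint blocks of $N$ covariates. At least $p/2$ covariates lie outside the blocks; let $j$ be one of them. If $p\ge n^3$, then $N\ge\sqrt p$, and otherwise $\log p\le3\ell$. In both cases,
\[
H':=s'\log N\ge\max(cH/\ell^2,\ \ell^2).
\]
Choose one index $\iota_l$ uniformly and independently from each block, and put
\[
\mu_\iota(x)=\frac{r}{\sqrt{s'}}\sum_{l=1}^{s'}(2x^{(\iota_l)}-1),\qquad r=(\ell^{-A_3}H/n)^{\nu(\alpha_-)}.
\]
This endpoint satisfies (C4). For a large constant $A_3$, Lemma \ref{Lfam} applies, and its integral is at most $H'/(10n)$. We use the notation of that lemma. Note that $c\delta'\ge\ell^{-A}\zeta_n$ for large $A$.

For $0\le i\le n$, define a law $\Pi_i$ as follows. Draw $\iota$ and independent uniform $X_1,\ldots,X_n$. Then draw the $Y_l$ independently from $f_{\mu_\iota(X_l),\theta_l}$, where $\theta_l=\delta'X_l^{(j)}$ for $l\le i$ and $\theta_l=0$ for $l>i$. The law $\Pi_0$ does not depend on $j$. Under $\Pi_n$, the sample follows a mixture of admissible models with $\M=\{j\}$. We show that the two sample distributions are close.

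Fix $i\ge1$, and let $\mathcal D$ consist of all observations except the $i$th. The triple $(\iota,\mathcal D,X_i)$ has the same law under $\Pi_{i-1}$ and $\Pi_i$. Draw $\iota'$ from the posterior distribution of $\iota$ given $\mathcal D$, using independent randomness. Let $N_{\ne}$ be the number of blocks in which $\iota$ and $\iota'$ differ.

\smallskip
\noindent\emph{Step 2: the posterior is spread out.}
Consider a reference law $\Lambda$ under which $\iota$ and the covariates are as above, the responses are independent of them and drawn independently from $f_{2\bar r,0}$, and $\iota'$ is generated from $\mathcal D$ by the same kernel. Under $\Lambda$, the vectors $\iota$ and $\iota'$ are independent, so
\[
\Lambda(N_{\ne}<s'/2)\le2^{s'}N^{-s'/2}\le\exp(-H'/3).
\]
By Hoeffding's inequality, the event $\Omega=\{\max_{l\ne i}|\mu_\iota(X_l)|\le\bar r\}$ fails with probability at most $2n\exp(-\ell^2/2)$. By Lemma \ref{Lfam}, the likelihood ratio of $(\iota,\iota',\mathcal D)$ with respect to $\Lambda$, restricted to $\Omega$, has second moment at most $\exp(H'/10)$. The Cauchy--Schwarz inequality gives
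\begin{equation}\label{spread}
\Pi_i(N_{\ne}<s'/2)\le2n\exp(-\ell^2/2)+\exp(H'/20-H'/6)\le\exp(-c\ell^2).
\end{equation}

\smallskip
\noindent\emph{Step 3: the posterior hides the change of index.}
Put $\theta=\delta'X_i^{(j)}$. The conditional densities of $Y_i$ given $(\mathcal D,X_i)$ under $\Pi_i$ and $\Pi_{i-1}$ differ by
\[
G(y)=E[g_\theta(\mu_\iota(X_i)-y)\mid\mathcal D,X_i].
\]
Let $\mathcal F$ denote the Fourier transform. The vectors $\iota$ and $\iota'$ are independent and identically distributed given $(\mathcal D,X_i)$. Hence
\[
|\mathcal FG(t)|^2=|\mathcal Fg_\theta(t)|^2\,E\left[\exp\{\mathrm it(\mu_\iota-\mu_{\iota'})(X_i)\}\mid\mathcal D,X_i\right].
\]
Now $X_i$ is independent of $(\iota,\iota')$, and $\theta$ is independent of the block coordinates. With ${\rm sinc}(z)=\sin(z)/z$, it follows that
\[
E|\mathcal FG(t)|^2=E|\mathcal Fg_\theta(t)|^2\;E\left[{\rm sinc}(tr/\sqrt{s'})^{2N_{\ne}}\right].
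\]
If $|t|r\le\ell$, the vanishing moments of $g_\theta$ give
\[
|\mathcal Fg_\theta(t)|\le\ell^{J+1}/(J+1)!\le\exp(-\ell^2).
\]
If $|t|r>\ell$, we use $|{\rm sinc}(z)|\le\exp\{-c\min(z^2,1)\}$, the bound $s'\ge\ell^2/2$ and (\ref{spread}). They show that the second factor is at most $\exp(-c\ell^2)$.

The function $G$ is supported on an interval of length $3r\sqrt{s'}$, and $\int g_\theta^2\le\int f_0^2\le C$. By the Cauchy--Schwarz inequality and Plancherel's identity,
\[
E\left(\int|G|\right)^2\le Cr\sqrt{s'}\left\{\frac{\ell}{r}\exp(-2\ell^2)+\exp(-c\ell^2)\right\}\le\exp(-c\ell^2).
\]

\smallskip
\noindent\emph{Step 4: conclusion.}
Summing over $i$, the sample distributions under $\Pi_0$ and $\Pi_n$ are within total variation distance $n\exp(-c\ell^2)\to0$, uniformly in $j$. By (\ref{count}), some $j$ outside the blocks satisfies $\Pi_0(E_j)\le2/\sqrt p$. For this $j$, we have $\Pi_n(E_j)\to0$. Some value of $\iota$ therefore gives an admissible model with $\M=\{j\}$ and $P(E_j)\to0$.
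\end{proof}

\end{document}
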